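# A SHORT PROOF OF THE MINIMAX THEOREM FOR SPARSE PREDICTIVE DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider predicting a Gaussian vector of length $n$ under Kullback–Leibler loss, when its mean has at most $s$ non-zero coordinates and the ratio $r\in(0,\infty)$ of future to past variance is fixed. Mukherjee (2013) and Mukherjee & Johnstone (2015) showed that the minimax risk is asymptotic to $(1+r)^{-1}s\log(n/s)$ as $s/n\to0$. They also identified a least favorable prior and a minimax threshold estimate. We give an elementary proof of all three statements, for the same prior and the same estimate. The lower bound compares two priors pointwise. The upper bound rounds the observation to an atom of the prior. Both bounds hold at every sample size with $1\le s<n/2$.

## 1 Introduction and main result

We work in the following model.

**Predictive Gaussian Sequence Model**

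$$X\sim N(\theta,I_n)\quad\text{and}\quad Y\sim N(\theta,rI_n),\qquad \theta\in\Theta(n,s)=\{\theta\in\mathbb R^n:\#\{i:\theta_i\ne0\}\le s\}.$$

Given $\theta$, the past $X$ and the future $Y$ are independent. The task is to estimate the density of $Y$ from $X$. A general known past variance reduces to this case by rescaling, which leaves the risk unchanged.

For point estimation of $\theta$ under squared error, the minimax risk is asymptotic to $2s\log(n/s)$ (Donoho, Johnstone, Hoch & Stern 1992). The predictive counterpart is Theorem 4.1.2 of Mukherjee (2013). Its proof there solves a univariate game by following the risk function through several ranges of the parameter. It then passes to $n$ dimensions with a minimax theorem and a concentration argument.

Mukherjee & Johnstone (2015) obtain the univariate lower bound from the representation of predictive risk as an integral of quadratic risks (Brown, George & Xu 2008). They treat the multivariate problem with a prior built from independent blocks. Mukherjee & Johnstone (2022) shorten the univariate lower bound by a direct risk decomposition, and construct Bayes estimates that attain the constant. Gangopadhyay & Mukherjee (2021) and Zhai & Ročková (2026) give other estimates that attain it. Ročková (2023) obtains the optimal rate for spike-and-slab priors.

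### 1.1 Our contributions

Two steps shorten the proof.

*One lower bound serves two priors.* The uniform prior on signed $s$-sparse vectors has the same marginals as the product prior, and is at most $e^s$ times as large. Our lower bound uses only these two properties, so it applies to both priors at once. No minimax theorem, concentration argument, block construction or point estimation result is needed.

*The atom is chosen by the observation.* Mukherjee (2013) and Mukherjee & Johnstone (2015) bound the risk at $\theta$ by keeping one atom of the prior, chosen according to $\theta$. We choose it according to $x$. Below the threshold, $x$ always lies in the range covered by the atoms. One bound on the loss therefore holds for all $\theta$, and there is no transition zone around the threshold to analyze.

The remaining ingredients have precedents.

- The bound on the posterior odds below the threshold, the quadratic inequality behind the spacing $1+2r$, and the treatment of the origin come from Mukherjee (2013, Section 4.5).
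- Inequality (4.2) is an integrated, multivariate form of the basic lower risk bound of Mukherjee & Johnstone (2022). The divergence in it also governs the all-or-nothing transition of Niles-Weed & Zadik (2020).
- Keeping one term of a mixture is the two-part coding idea, as in Barron & Cover (1991). Comparing fixed counts with independent sampling is standard in the method of types (Cover & Thomas 1991).
- Ročková (2023) and Zhai & Ročková (2026) also split risk calculations by the size of the observation.

The proof below uses no result from these works.

### 1.2 Description of the main results

#### Notations and Preliminaries

Let $\phi_r$ be the $N(0,rI)$ density in any dimension, let $\phi=\phi_1$, and let $Z\sim N(0,1)$. The loss and risk of a predictive density $\hat p(y|x)$ are

$$L(\theta,\hat p(\cdot|x))=\int\phi_r(y-\theta)\log\frac{\phi_r(y-\theta)}{\hat p(y|x)}\,dy,\qquad \rho(\theta,\hat p)=\mathbb E_\theta L(\theta,\hat p(\cdot|X)).$$

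For a prior $\Pi$, put $B(\Pi,\hat p)=\int\rho(\theta,\hat p)\,\Pi(d\theta)$ and $B(\Pi)=\inf_{\hat p}B(\Pi,\hat p)$. The minimax and maximin risks are

$$R(n,s,r)=\inf_{\hat p}\sup_{\theta\in\Theta(n,s)}\rho(\theta,\hat p),\qquad B^*(n,s,r)=\sup_{\Pi(\Theta(n,s))=1}B(\Pi).$$

Throughout, $s$ is an integer with $1\le s<n/2$, and

$$\eta=\frac sn,\qquad \lambda=\Big(2\log\frac{1-\eta}{\eta}\Big)^{1/2},\qquad v=\frac r{1+r}.$$

Thus $e^{-\lambda^2/2}=s/(n-s)$ and $1/v=1+1/r$.

#### Univariate priors and estimates

For a finite set $A$ of non-zero reals, let

$$\pi_A=(1-\eta)\,\delta_0+\frac{\eta}{|A|}\sum_{t\in A}\delta_t .$$

Fix $\nu>0$ and an integer $K\ge1$. The *3-point prior* $\pi_3$ has $A=\{\pm\nu\}$. The *cluster prior* $\pi_C$ has

$$A=C=\{\pm(1+2r)^{j-1}\nu:\ 1\le j\le K\}.$$

The univariate *threshold estimate* is

$$\hat p_1(y|x)=\begin{cases}\sum_{t\in C\cup\{0\}}\pi_C(t|x)\,\phi_r(y-t),&|x|\le\lambda,\\[2pt] \phi_{1+r}(y-x),&|x|>\lambda,\end{cases}$$

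where $\pi_C(t|x)$ is the posterior mass of $t$. In $n$ dimensions we use the product prior $\pi_3^n$ and the product rule $\hat p_T(y|x)=\prod_i\hat p_1(y_i|x_i)$.

For small $\eta$, Mukherjee (2013) sets $a=\max\{\sqrt{\log(v\lambda^2)},1\}$ and defines $\nu>0$ and $K$ by

$$\frac{\nu^2}{v}+\frac{2a\nu}{\sqrt v}=\lambda^2,\qquad K=\max\{j:(1+2r)^{j-1}\nu\le\lambda+a\}.\tag{1.1}$$

#### Results

**Theorem 1.1** (Mukherjee 2013, Theorem 4.1.2). *Fix $r\in(0,\infty)$, and let $\nu$ and $K$ be given by (1.1). As $n\to\infty$ with $s\ge1$ and $s/n\to0$:*

*a. $R(n,s,r)\sim(1+r)^{-1}s\log(n/s)$.*

*b. The prior $\pi_3^n$ is asymptotically least favorable: $B(\pi_3^n)\sim B^*(n,s,r)$.*

*c. The estimate $\hat p_T$ is asymptotically minimax: $\sup_{\theta\in\Theta(n,s)}\rho(\theta,\hat p_T)\sim R(n,s,r)$.*

The original statement also assumes $s\to\infty$, which we do not need. It writes the range of $r$ as $(0,\infty]$. At $r=\infty$ the future has no density and the loss is undefined, so we use the range $(0,\infty)$, as Mukherjee & Johnstone (2015) do.

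We deduce Theorem 1.1 from the following finite-sample bounds.

**Theorem 1.2.** *Let $r\in(0,\infty)$ and $1\le s<n/2$. Suppose that $\nu$ and $K$ satisfy*

$$0<\nu\le\sqrt v\,\lambda\qquad\text{and}\qquad(1+2r)^K\nu>\lambda.\tag{1.2}$$

*Put*

$$\underline R=s\Big\{\frac{\nu^2}{2r}-\lambda-3\Big\},\qquad \overline R=s\Big\{\frac{\lambda^2-\nu^2}{2}+\log(4K)+1+\frac{2(\lambda+1)}r\Big\}.$$

*Then*

$$\underline R\le B^*(n,s,r)\le R(n,s,r)\le\sup_{\theta\in\Theta(n,s)}\rho(\theta,\hat p_T)\le\overline R\qquad\text{and}\qquad\underline R\le B(\pi_3^n)\le\frac{s\nu^2}{2r}.$$

### 1.3 Organization of this paper

Section 2 explains the constant, and Section 3 records one formula for posterior odds. Sections 4 and 5 use that formula for the lower and upper bounds. Section 6 proves the two theorems.

## 2 Proof Overview

Predicting with $\phi_r$, as if the mean were zero, costs $\nu^2/(2r)$ for each signal of size $\nu$. If $\nu\le\sqrt v\,\lambda$, the signals remain hard to tell from noise even when $X$ and $Y$ are both seen. Section 4 shows that no estimate can then save more than $\lambda+3$ per signal.

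The threshold estimate, in turn, pays at most $(\lambda^2-\nu^2)/2$ for a signal of any size, up to lower order terms. The two costs agree exactly when $\nu^2=v\lambda^2$. Their common value is $\lambda^2/(2(1+r))$, which gives the constant in Theorem 1.1.

## 3 The univariate set-up

For real $t$ and $u$, define

$$\omega_t(u)=\frac{\eta}{1-\eta}\,\frac{\phi(u-t)}{\phi(u)}=\exp\Big\{\frac{u^2-\lambda^2-(u-t)^2}{2}\Big\},\qquad\omega_A=\frac1{|A|}\sum_{t\in A}\omega_t.\tag{3.1}$$

The two expressions for $\omega_t$ give, for every $A$,

$$\mathbb E\,\omega_A(Z)=\frac\eta{1-\eta}=e^{-\lambda^2/2}\qquad\text{and}\qquad\omega_A(u)\le e^{(u^2-\lambda^2)/2}.\tag{3.2}$$

Under $\pi_A$, an observation with unit variance has marginal density $(1-\eta)(1+\omega_A)\phi$. The posterior masses are

$$\pi_A(0|x)=\frac1{1+\omega_A(x)},\qquad\pi_A(t|x)=\frac{\omega_t(x)}{|A|\,(1+\omega_A(x))}\quad(t\in A).\tag{3.3}$$

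## 4 Bayes risk of priors with 3-point marginals

**Lemma 4.1.** *Let $0<\nu\le\sqrt v\,\lambda$. Let $\Pi$ be a prior on $\{0,\pm\nu\}^n$ whose one-dimensional marginals all equal $\pi_3$, and which satisfies $\Pi\le e^s\pi_3^n$ pointwise. Then $B(\Pi)\ge\underline R$.*

*Proof.* Draw $\theta$ from $\Pi$. Let $m(x,y)$ be the marginal density of $(X,Y)$, and let $m_0(x,y)=\phi(x)\phi_r(y)$. For any $\hat p$,

$$\log\frac{\phi_r(Y-\theta)}{\hat p(Y|X)}=\log\frac{\phi_r(Y-\theta)}{\phi_r(Y)}-\log\frac{m(X,Y)}{m_0(X,Y)}+\log\frac{m(X,Y)}{\phi(X)\,\hat p(Y|X)}.\tag{4.1}$$

The first two terms are integrable because $\Pi$ has finite support. The first has mean $\mathbb E\|\theta\|^2/(2r)=s\nu^2/(2r)$. The mean of the third is a Kullback–Leibler divergence, since $\phi(x)\hat p(y|x)$ is a probability density, and so it is non-negative. Hence

$$B(\Pi)\ge\frac{s\nu^2}{2r}-\mathbb E\log\frac{m(X,Y)}{m_0(X,Y)}.\tag{4.2}$$

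Put $U_i=\sqrt v\,(X_i+Y_i/r)$. Given $\theta$, we have $U_i\sim N(\theta_i/\sqrt v,1)$, and

$$\frac{\phi(X_i-\theta_i)\,\phi_r(Y_i-\theta_i)}{\phi(X_i)\,\phi_r(Y_i)}=\frac{\phi(U_i-\theta_i/\sqrt v)}{\phi(U_i)}.$$

The average of this ratio over $\theta_i\sim\pi_3$ is $\Lambda(U_i)$, where $\Lambda=(1-\eta)(1+\omega_A)$ and $A=\{\pm\nu/\sqrt v\}$. So $\Pi\le e^s\pi_3^n$ implies $m/m_0\le e^s\prod_i\Lambda(U_i)$. Since every marginal of $\Pi$ is $\pi_3$,

$$\mathbb E\log\frac m{m_0}\le s+(n-s)\,\mathbb E\log\Lambda(Z)+s\,\mathbb E\log\Lambda\big(\nu/\sqrt v+Z\big),$$

where we used that $\Lambda$ is even.

By Jensen's inequality and (3.2), $\mathbb E\log\Lambda(Z)\le\log\mathbb E\Lambda(Z)=0$. Next, $|\nu/\sqrt v+Z|\le\lambda+|Z|$, so (3.2) gives

$$\Lambda(\nu/\sqrt v+Z)\le2\exp(\lambda|Z|+Z^2/2).$$

The logarithm of the right side has mean at most $\log2+\lambda+\tfrac12<\lambda+2$. Thus $\mathbb E\log(m/m_0)\le s(\lambda+3)$, and (4.2) completes the proof. ∎

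## 5 Minimax upper bound

**Lemma 5.1.** *Under (1.2),*

$$\sup_{\theta\in\mathbb R}\rho(\theta,\hat p_1)\le\frac{\lambda^2-\nu^2}2+\log(4K)+\frac{\lambda+1}r,\qquad\rho(0,\hat p_1)\le\frac{s}{n-s}\Big(1+\frac{\lambda+1}r\Big).$$

*Proof.* Write $z=x-\theta$ and $L=L(\theta,\hat p_1(\cdot|x))$.

*Above the threshold.* For $|x|>\lambda$, the loss is a divergence between two normal densities:

$$L=\frac12\log\Big(1+\frac1r\Big)+\frac{z^2-1}{2(1+r)}\le\frac{1+z^2}{2r}.\tag{5.1}$$

*Below the threshold.* For $|x|\le\lambda$ and any atom $t\in C\cup\{0\}$, we have $\hat p_1(y|x)\ge\pi_C(t|x)\phi_r(y-t)$. Therefore

$$L\le\frac{(\theta-t)^2}{2r}+\log\frac1{\pi_C(t|x)}.\tag{5.2}$$

By symmetry, take $0\le x\le\lambda$. Let $t$ be the largest atom not exceeding $x$. We claim that

$$c(x):=\frac{(x-t)^2}{2r}+\log\frac1{\pi_C(t|x)}\le\frac{\lambda^2-\nu^2}2+\log(4K).\tag{5.3}$$

Note first that $1+\omega_C(x)\le2$, by (3.2).

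If $t=0$, then $x<\nu$, and (3.3) gives $c(x)\le\nu^2/(2r)+\log2$. This implies (5.3), because $\nu^2\le v\lambda^2$ is equivalent to $\nu^2/r\le\lambda^2-\nu^2$.

If $t\ge\nu$, then $x<(1+2r)t$. This follows from the spacing of the atoms, or from (1.2) when $t$ is the last atom. Equivalently, $x-t<v(x+t)$, and so $(x-t)^2/v\le x^2-t^2$. By (3.1), (3.3) and $1+1/r=1/v$,

$$c(x)\le\log(4K)+\frac12\Big\{\lambda^2-x^2+\frac{(x-t)^2}v\Big\}\le\log(4K)+\frac{\lambda^2-t^2}2.$$

Since $t\ge\nu$, this proves (5.3).

*The maximum risk.* As $|x-t|\le\lambda$, we have $(\theta-t)^2\le(x-t)^2+2\lambda|z|+z^2$. Combining (5.1)–(5.3) gives, for all real $x$ and $\theta$,

$$L\le\frac{\lambda^2-\nu^2}2+\log(4K)+\frac{1+2\lambda|z|+z^2}{2r}.$$

Averaging over $z\sim N(0,1)$ proves the first bound.

*The risk at the origin.* Take $\theta=t=0$ in (5.2). For $|x|\le\lambda$ this gives $L\le\log(1+\omega_C(x))\le\omega_C(x)$. By (3.2) and (5.1),

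$$\rho(0,\hat p_1)\le e^{-\lambda^2/2}+\frac1{2r}\,\mathbb E\big[1+Z^2;\,|Z|>\lambda\big].$$

Integration by parts shows that the last expectation equals $2\lambda\phi(\lambda)+2P(|Z|>\lambda)$. This is at most $(\lambda+2)e^{-\lambda^2/2}$, since $P(|Z|>\lambda)\le e^{-\lambda^2/2}$. The second bound follows from $e^{-\lambda^2/2}=s/(n-s)$. ∎

## 6 Multivariate predictive risk

*Proof of Theorem 1.2.* Let $\Pi_s$ be uniform on the vectors in $\{0,\pm\nu\}^n$ with exactly $s$ non-zero coordinates. It is supported on $\Theta(n,s)$, and by symmetry its marginals equal $\pi_3$. Since $\binom ns\ge\eta^{-s}$, on its support we have

$$\frac{\Pi_s(\theta)}{\pi_3^n(\theta)}=\Big\{\binom ns\eta^s(1-\eta)^{n-s}\Big\}^{-1}\le\Big(1+\frac s{n-s}\Big)^{n-s}\le e^s.$$

So Lemma 4.1 applies to $\Pi_s$, and it clearly applies to $\pi_3^n$. This gives $B^*(n,s,r)\ge\underline R$ and $B(\pi_3^n)\ge\underline R$. The estimate $\hat p(y|x)=\phi_r(y)$ shows that $B(\pi_3^n)\le s\nu^2/(2r)$.

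The inequalities $B^*(n,s,r)\le R(n,s,r)\le\sup_{\Theta(n,s)}\rho(\theta,\hat p_T)$ follow from the definitions. Finally, the risk of a product rule is the sum of its univariate risks, and each $\theta\in\Theta(n,s)$ has at least $n-s$ zero coordinates. By Lemma 5.1,

$$\rho(\theta,\hat p_T)\le(n-s)\,\rho(0,\hat p_1)+s\sup_{t\in\mathbb R}\rho(t,\hat p_1)\le\overline R.\qquad∎$$

*Proof of Theorem 1.1.* As $s/n\to0$, we have $\lambda^2\sim2\log(n/s)\to\infty$ and $a=o(\lambda)$. The first equation in (1.1) says that $(\nu/\sqrt v+a)^2=\lambda^2+a^2$. Hence $\lambda-a\le\nu/\sqrt v\le\lambda$, and $\nu^2\sim v\lambda^2$.

By the definition of $K$, we have $K\ge1$ and $(1+2r)^K\nu>\lambda$, so (1.2) holds. Also $K$ stays bounded, because $(1+2r)^{K-1}\le(\lambda+a)/\nu\to v^{-1/2}$.

Since $v/r=1-v=1/(1+r)$, each of $\underline R$, $\overline R$ and $s\nu^2/(2r)$ is asymptotic to

$$\frac{s\lambda^2}{2(1+r)}\sim\frac{s\log(n/s)}{1+r}.$$

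By Theorem 1.2, the same is true of $R(n,s,r)$, $B^*(n,s,r)$, $B(\pi_3^n)$ and the maximum risk of $\hat p_T$. This proves (a), (b) and (c). ∎

## 7 Discussion

The parameter $a$ in (1.1) is not needed for optimality. In Theorem 1.2 one may take $\nu=\sqrt v\,\lambda$, and let $K$ be the least integer with $(1+2r)^K>v^{-1/2}$. Then $K$ depends only on $r$, and the leading terms of $\underline R$ and $\overline R$ both equal $s\lambda^2/(2(1+r))$. Since $0<\log(n/s)-\lambda^2/2<\log2$, it follows that

$$\Big|R(n,s,r)-\frac{s\log(n/s)}{1+r}\Big|\le C_r\,s\sqrt{\log(n/s)}\qquad\text{for all }1\le s<n/2,$$

where $C_r$ depends only on $r$. We do not claim that the order of this remainder is sharp.

The product prior in Theorem 1.1(b) is not supported on $\Theta(n,s)$. The prior $\Pi_s$ is, and Section 6 shows that it too is asymptotically least favorable under the assumptions of Theorem 1.1.
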